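# Minimal Distances of Scenario Trees with Independent Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal reduction of scenario trees whose scenarios are sums of independent random vectors, each of which takes all its values with probability at least $1/d$. Errors are measured in the Fortet-Mourier metric of order one for an arbitrary norm. We prove that if a single ball of radius $\varepsilon$ has probability at least $1/n$, $n\ge2$, then the tree can be reduced to at most $n^C$ of its scenarios with error at most $9\varepsilon$. The exponent $C$ depends only on $d$. It is independent of the horizon, the dimension, the increments and the norm. Consequently, an explicit lower bound determines the minimal distances of all such trees, up to a factor $10$ in the distance and a fixed power of the number of scenarios. A power cannot be avoided. For regular binary and ternary trees in the maximum norm, we obtain the logarithm of the number of scenarios needed for any accuracy, up to absolute constants. The main result also extends the link between small ball probabilities and quantization from Gaussian measures to Rademacher series in Banach spaces.

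**Key Words:** stochastic programming, scenario reduction, scenario tree, concentration function, quantization

**MSC:** 90C15, 60E15, 60G50

## 1 Introduction

A convex stochastic program

$$\min\Big\{\int f_0(\omega,x)P(d\omega):x\in X\Big\}$$

is often solvable only after its discrete distribution $P$ on $\mathbb R^s$ has been replaced by one with fewer scenarios. Suppose that $f_0(\cdot,x)$ is Lipschitz continuous for a norm $\|\cdot\|$, uniformly in $x$. The change of the optimal value is then controlled by the Fortet-Mourier metric of order one, i.e., the Wasserstein distance. By the redistribution rule of [6], the least distance attainable with at most $n$ of the original scenarios is

$$D_n^{min}=\min\{\mathbb E\operatorname{dist}(\omega,Z):Z\subset\operatorname{supp}P,\ 1\le\#Z\le n\},\tag{1}$$

where $\omega$ has distribution $P$. We allow real $n\ge1$.

Heitsch and Römisch [8] developed two heuristics for (1), fast forward selection and simultaneous backward reduction. To assess them, they computed $D_n^{min}$ for regular binary and ternary trees with $N$ scenarios. Their formulas require $n\ge N/4$ and $n\ge2N/9$, respectively, the maximum norm, and a condition on the increments. For smaller $n>1$ the optimal values remained unknown, and their lower bound was far below the computed distances. Since $N$ grows exponentially with the horizon, this is the range that matters for large trees.

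Later work gives approximation guarantees for reduction algorithms [3,9,17] and worst-case bounds over all distributions on a Euclidean ball [17]. It does not determine how far a given tree can be reduced.

There is one evident obstruction. If all balls of radius $\varepsilon$ have probability much less than $1/n$, then $n$ scenarios cannot achieve an error much below $\varepsilon$. We show that for trees with independent additive increments and branch probabilities bounded below, this is the only obstruction, up to a constant factor in $\varepsilon$ and a fixed power of $n$.

The closest earlier result concerns Gaussian measures. Under a regularity condition, their quantization error has the order of the inverse small ball function. This is due to Dereich, Fehringer, Matoussi and Scheutzow [4]; see also [5] and the related work [12]. The Gaussian theory uses the Cameron-Martin formula to move a ball to other locations. No such formula is available for a tree, where an arbitrarily small shift may empty a ball.

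For discrete sums, the degenerate case $\varepsilon=0$ was studied in [10,14]. If a sum of $K$ fair two-point variables has an atom of mass $e^{-p}$, then it takes at most $\exp(O(\sqrt{pK}))$ values [10]. Our subject is positive radii in arbitrary norms, with bounds that do not depend on $K$.

In Section 2 we state the main theorem and derive the two-sided estimate of $D_n^{min}$. Section 3 constructs the reduced tree. There, a coupling that exchanges increments between two scenarios takes the place of the Gaussian shift. Section 4 treats the regular trees of [8], forward selection and continuous distributions. One covering estimate is proved in the Appendix. The exponent we obtain is large and has not been optimized. As in [8], distances do not take filtrations into account.

## 2 Minimal Distances of Additive Trees

Let $d\ge2$. We call $P$ an *additive tree of degree $d$* if it is the distribution of

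$$\omega=\xi_1+\dots+\xi_K,\tag{2}$$

where the $\xi_k$ are independent, finitely supported random vectors in $\mathbb R^s$, and every value of $\xi_k$ has probability at least $1/d$. Coinciding scenarios are identified.

The regular trees of [8, Section 3] have this form. There $\xi_k=(0,\dots,0,\delta,\dots,\delta)$, where $\delta$ is the random increment at stage $k$. Vector-valued and linearly interpolated trees are also covered, as are linear time series models with independent innovations of the above kind.

We write $B(z,\varepsilon)$ for the closed ball in the given norm. Logarithms are natural. Constants $C,C_1,\dots$ depend at most on $d$, and $C$ may change between occurrences.

**Theorem 2.1** (one ball suffices)
*For every $d\ge2$ there is a constant $C$ with the following property. Let $P$ be an additive tree of degree $d$, let $\|\cdot\|$ be any norm on $\mathbb R^s$, and let $n\ge2$ and $\varepsilon\ge0$. If $P(B(z,\varepsilon))\ge1/n$ for some $z\in\mathbb R^s$, then*

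$$D^{min}_{n^C}\le9\varepsilon.$$

The proof is given in Section 3. To obtain a two-sided estimate, let $\omega_1,\dots,\omega_N$ be the scenarios and put

$$Q(t):=\max_{1\le j\le N}P(B(\omega_j,t)),\qquad lb_n:=\int_0^\infty\max\{0,1-nQ(t)\}\,dt.\tag{3}$$

Given the pairwise distances, $lb_n$ can be computed by sorting, in $O(N^2\log N)$ operations.

**Corollary 2.2** (minimal distances)
*For every additive tree of degree $d$, every norm and every $n\ge2$,*

$$\tfrac1{10}D^{min}_{n^C}\le lb_n\le D_n^{min}.\tag{4}$$

*The second inequality holds for every finitely supported $P$ and all $n\ge1$.*

**Proof:** If $Z$ is feasible in (1), then $\mathbb P(\operatorname{dist}(\omega,Z)>t)\ge1-nQ(t)$. Integration gives the second inequality.

Let $\varepsilon$ be the least $t\ge0$ with $Q(t)\ge1/(10n)$. Then $lb_n\ge\frac9{10}\varepsilon$. Since $10n\le n^5$, the first inequality follows from Theorem 2.1. □

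For equally likely scenarios, $Q(t)=1/N$ below the least distance $\Delta$ between two scenarios. Hence $lb_n\ge\frac{N-n}N\Delta$. In particular, $lb_n$ is exact in the cases solved in [8, Propositions 3.1 and 3.2].

Two examples explain the form of Theorem 2.1.

First, let $s=1$ and let the $\xi_k$ be fair signs. The largest atom has mass of order $K^{-1/2}$, while error zero requires $K+1$ scenarios. Thus the exponent cannot be less than $2$. For $\varepsilon=0$ and fair two-point increments, the value $2$ is conjectured in [10]. Our proof does not give this value.

Second, let $d$ be even and $K=1$, with one atom of mass $1/2$ and $d/2$ atoms of mass $1/d$. Taking $n=2$ and $\varepsilon=0$ shows that $C$ must depend on $d$. If $d$ is a power of two, the same distribution is generated by fair binary branchings with path-dependent increments. Hence independence cannot be omitted.

## 3 Construction of the Reduced Tree

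Throughout this section the assumptions of Theorem 2.1 hold, and $p:=\log n\ge\log2$. We assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$.

For $I\subset\{1,\dots,K\}$ put $\omega_I:=\sum_{k\in I}\xi_k$, and let $\omega_I'$ be an independent copy. Conditioning on the other increments shows that $\omega_I$ lies in some fixed ball of radius $\varepsilon$ with probability at least $e^{-p}$. Therefore

$$\mathbb P(\|\omega_I-\omega_I'\|\le2\varepsilon)\ge e^{-2p}\quad\text{for every }I.\tag{5}$$

The reduced tree will consist of two sets of scenarios. The first is accurate outside an event of small probability. The second limits the error on that event.

**Proposition 3.1** (fine approximation)
*For every $q\ge p$ there is a set $Z_1\subset\operatorname{supp}P$ such that*

$$\#Z_1\le e^{C_1q}\qquad\text{and}\qquad\mathbb P(\operatorname{dist}(\omega,Z_1)>8\varepsilon)\le e^{-q}.$$

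**Proof:** Let $\mu_k$ be the distribution of $\xi_k$ and let $\mu:=\mu_1\otimes\dots\otimes\mu_K$. For a sequence $x\in\operatorname{supp}\mu$ write $\omega(x):=\sum_kx_k$. The set $A:=\{x:\|\omega(x)-z\|\le\varepsilon\}$ satisfies $\mu(A)\ge e^{-p}$.

Let $\nu$ be the distribution of

$$2z-\omega+\omega'-\omega'',$$

where $\omega,\omega',\omega''$ are independent with distribution $P$. We show that every set $E$ with $\mu(E)\ge e^{-q}$ contains an $x$ such that

$$\nu(B(\omega(x),4\varepsilon))\ge e^{-C_1q}.\tag{6}$$

*Step 1: the coupling.* We construct random sequences $X,Y,Y',W$ stage by stage, in the manner of Marton's coupling [13]. The sequence $X$ will have distribution $\mu(\cdot\,|E)$, and each of $Y,Y'$ will have distribution $\mu(\cdot\,|A)$.

Suppose the first $k-1$ stages have been constructed. These prescribed distributions determine the conditional distributions of $X_k,Y_k,Y_k'$, each given its own past. Denote their densities with respect to $\mu_k$ by $b,a,a'$, respectively, and put

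$$t_k:=\max\{\|a-1\|_\infty,\|a'-1\|_\infty,\|b-1\|_\infty\}.$$

Call stage $k$ *good* if $t_k\le1/8$, and *bad* otherwise.

At a good stage put $\psi:=b-(a+a')/2$ and

$$f(u,v):=\tfrac12\big(a(u)a'(v)+a'(u)a(v)\big)+\psi(u)-\psi(v).$$

Then $|f-1|\le6t_k+t_k^2\le7t_k<1$ and $\int\psi\,d\mu_k=0$. Hence $f$ is a probability density with respect to $\mu_k\otimes\mu_k$, with first marginal $b$. Draw $(X_k,W_k)$ from $f$.

Given $(X_k,W_k)=(u,v)$, let $(Y_k,Y_k')$ be $(u,v)$ or $(v,u)$, with probabilities proportional to $a(u)a'(v)$ and $a(v)a'(u)$. Since

$$f(u,v)+f(v,u)=a(u)a'(v)+a(v)a'(u),$$

the pair $(Y_k,Y_k')$ has density $a\otimes a'$. Moreover, $X_k+W_k=Y_k+Y_k'$.

At a bad stage draw $X_k,Y_k,Y_k'$ independently from $b,a,a'$, and put $W_k:=Y_k'$.

The sequences $X,Y,Y'$ have the prescribed distributions, and

$$\omega(X)+\omega(W)=\omega(Y)+\omega(Y')+\sum_{k\text{ bad}}(X_k-Y_k).\tag{7}$$

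*Step 2: entropy estimates.* Let $\mathrm{KL}$ denote relative entropy. Since the atoms of $\mu_k$ have mass at least $1/d$, Pinsker's inequality gives

$$\mathrm{KL}(a\mu_k\,\|\,\mu_k)\ge2d^{-2}\|a-1\|_\infty^2,$$

and likewise for $a'$ and $b$. The distributions of $X,Y,Y'$ have relative entropies at most $q,p,p$ with respect to $\mu$. By the chain rule,

$$\sum_k\mathbb E\,t_k^2\le\tfrac12d^2(2p+q)\le T:=2d^2q.$$

Thus the expected number of bad stages is at most $64T$. With probability at least $1/2$ there are at most $128T$ of them.

Given the whole past, $(X_k,W_k)$ has relative entropy at most $49t_k^2$ with respect to $\mu_k\otimes\mu_k$ at a good stage, and at most $2t_k^2$ at a bad stage. Both bounds follow from $\int f\log f\le\int(f-1)^2$, applied at a bad stage to the two factors. The chain rule and convexity of relative entropy give

$$\mathrm{KL}(\operatorname{law}(X,W)\,\|\,\mu\otimes\mu)\le49T.\tag{8}$$

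*Step 3: correction of the bad stages.* Call a vector *sparse* if it has the form $y=\sum_{k\in I}(u_k-u_k')$ with $\#I\le128T$ and $u_k,u_k'\in\operatorname{supp}\mu_k$. Prescribing the increments in $I$ and applying (5) to the complement of $I$, we obtain

$$\mathbb P(\|\omega'-\omega''-y\|\le2\varepsilon)\ge d^{-256T}e^{-2p}\tag{9}$$

for every sparse $y$.

Let $\Gamma$ be the set of pairs $(x,w)$ such that $x\in E$ and $\omega(x)+\omega(w)-2z$ is within distance $2\varepsilon$ of a sparse vector. By (7), $(X,W)\in\Gamma$ with probability at least $1/2$. The data processing inequality and (8) yield

$$\tfrac12\log\frac1{(\mu\otimes\mu)(\Gamma)}\le49T+\log2.$$

Hence some $x\in E$ satisfies $\mu\{w:(x,w)\in\Gamma\}\ge\frac14e^{-98T}$. Applying (9) for each such $w$ gives

$$\nu(B(\omega(x),4\varepsilon))\ge\tfrac14e^{-98T}d^{-256T}e^{-2p}.$$

This proves (6), with $C_1$ independent of $E$.

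*Step 4: selection.* It follows that the set of $x$ violating (6) has measure less than $e^{-q}$. Among the scenarios satisfying (6), choose a maximal set $Z_1$ with mutual distances greater than $8\varepsilon$. The balls of radius $4\varepsilon$ around its points are disjoint, so $\#Z_1\le e^{C_1q}$. By maximality, every scenario satisfying (6) is within $8\varepsilon$ of $Z_1$. □

Proposition 3.1 does not yet bound (1), because the increments may be arbitrarily large compared with $\varepsilon$. For the large increments we need a covering of all scenarios. Its radius may be as large as $\varepsilon e^{Cp}$, which allows us to pass to a Euclidean norm.

Let $\gamma$ be the probability distribution on $\mathbb Z$ with $\gamma(j)$ proportional to $e^{-\pi j^2}$. The following result is proved in the Appendix.

**Proposition 3.2** (Euclidean covering)
*There is an absolute constant $C_2$ with the following property. Let $v_1,\dots,v_m$ belong to a Euclidean space $(H,|\cdot|)$, and let $G_1,\dots,G_m$ be independent with distribution $\gamma$. Suppose that $\lambda\ge1$, $m\le e^\lambda$ and*

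$$\mathbb E\exp\Big(-\pi\Big|\sum_kG_kv_k\Big|^2\Big)\ge e^{-\lambda}.\tag{10}$$

*Then the subset sums of $v_1,\dots,v_m$ can be covered by at most $e^{C_2\lambda}$ balls of radius $e^{C_2\lambda}$.*

**Proposition 3.3** (coarse approximation)
*There are a constant $C_3\ge1$ and a set $Z_2\subset\operatorname{supp}P$ such that*

$$\#Z_2\le e^{C_3p}\qquad\text{and}\qquad\big(\mathbb E\operatorname{dist}(\omega,Z_2)^2\big)^{1/2}\le\varepsilon e^{C_3p}.$$

**Proof:** We use Kleitman's theorem ([11]; see also [2]). It states that for $R$ vectors of norm greater than $r$ in a normed space, at most $\binom R{\lfloor R/2\rfloor}$ of the $2^R$ signed sums lie in any ball of radius $r$. This number is at most $2^R(R+1)^{-1/2}$.

*Step 1: excursions.* Let $\eta_k:=\xi_k-\xi_k'$, where $(\xi_k')$ is an independent copy of $(\xi_k)$. Run through a set $I$ of stages in increasing order. Close a block whenever the sum of the $\eta_k$ since the last closing has norm greater than $2\varepsilon$. Let $R_I$ be the number of closed blocks.

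Changing all signs within a closed block preserves the blocks and the probability of the outcome. We apply Kleitman's theorem on each orbit of these sign changes. Together with (5), this gives

$$e^{-2p}\le\mathbb E(R_I+1)^{-1/2}.$$

With $\ell:=\lceil4e^{4p}\rceil$ and $\kappa:=e^{-2p}/2$, it follows that $\mathbb P(R_I<\ell)\ge\kappa$.

This holds for every $I$. In particular, it applies to the stages remaining after a block is closed, whose increments are independent of the past. Hence $\mathbb P(R_I\ge j\ell)\le(1-\kappa)^j$ for all $j\in\mathbb N$. Comparison with a geometric variable yields

$$\big(\mathbb E(R_I+1)^2\big)^{1/2}\le\sqrt2\,\ell/\kappa\le15e^{6p}\le e^{10p}.\tag{11}$$

*Step 2: large and small stages.* Let $L$ be the set of stages for which $\operatorname{supp}\mu_k$ has diameter greater than $4\varepsilon$, and let $S$ be its complement.

For $k\in L$ the event $\|\eta_k\|>4\varepsilon$ has probability at least $d^{-2}$, and it always closes a block. Thus (11) implies $\#L\le d^2e^{10p}$.

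For $I=S$ every block sum has norm at most $6\varepsilon$. Hence $\|\omega_S-\omega_S'\|\le6\varepsilon(R_S+1)$, and some value $y_0$ of $\omega_S$ satisfies

$$\big(\mathbb E\|\omega_S-y_0\|^2\big)^{1/2}\le6\varepsilon e^{10p}.\tag{12}$$

If $L$ is empty, we take $Z_2:=\{y_0\}$.

*Step 3: covering the large stages.* For each $k\in L$ fix $u_k\in\operatorname{supp}\mu_k$. List all differences $u-u_k$, with $k\in L$ and $u\in\operatorname{supp}\mu_k\setminus\{u_k\}$, as $v_1,\dots,v_m$. Then $m\le d^3e^{10p}$. By John's theorem their span $H$ has a Euclidean norm with

$$2\varepsilon|y|\le\|y\|\le2\varepsilon\sqrt m\,|y|\qquad(y\in H).\tag{13}$$

We verify (10) by a Fourier comparison of the kind used by Halász [7]. Let $\Theta$ be the Gaussian vector in $H$ with $\mathbb E\cos\langle\Theta,y\rangle=e^{-\pi|y|^2}$, and put $\Psi:=\sum_{i=1}^m(1-\cos\langle\Theta,v_i\rangle)$.

The characteristic function of $\eta_k$ is nonnegative, and $\eta_k$ takes each value $u-u_k$ with probability at least $d^{-2}$. Hence the characteristic function of $\omega_L-\omega_L'$ at $\Theta$ is at most $e^{-\Psi/d^2}$. By (5) and (13),

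$$e^{-\pi-2p}\le\mathbb E\,e^{-\pi|\omega_L-\omega_L'|^2}\le\mathbb E\,e^{-\Psi/d^2}.$$

The variance of $\gamma$ is less than $1/10$, and $1-\cos jt\le j^2(1-\cos t)$ for $j\in\mathbb Z$. Therefore

$$\sum_j\gamma(j)\cos jt\ge1-\tfrac1{10}(1-\cos t)\ge e^{-(1-\cos t)}.\tag{14}$$

So the left-hand side of (10) is at least $\mathbb E\,e^{-\Psi}$, which by Jensen's inequality is at least $e^{-d^2(\pi+2p)}$. Proposition 3.2 therefore applies with $\lambda=Cp$.

Every value of $\omega_L-\sum_{k\in L}u_k$ is a subset sum of the $v_i$. Choose one such value in each covering ball that contains one. By (13), this gives a set $Z_L$ of at most $e^{Cp}$ values of $\omega_L$ such that $\operatorname{dist}(\omega_L,Z_L)\le\varepsilon e^{Cp}$ always holds. In view of (12), the set $Z_2:=Z_L+y_0$ has the required properties. □

**Proof** (Theorem 2.1): Take $Z_2$ from Proposition 3.3, and $Z_1$ from Proposition 3.1 with $q:=2C_3p$. Their union has at most $n^C$ elements. By the Cauchy-Schwarz inequality,

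$$\mathbb E\operatorname{dist}(\omega,Z_1\cup Z_2)\le8\varepsilon+e^{-q/2}\big(\mathbb E\operatorname{dist}(\omega,Z_2)^2\big)^{1/2}\le9\varepsilon.\qquad\square$$

## 4 Applications

We first consider the regular trees of [8]. Their scenarios are the paths of a random walk starting at $0$. Its $k$-th increment is uniform on $\{-\delta^k,\delta^k\}$ in the binary case and on $\{-\delta^k,0,\delta^k\}$ in the ternary case. Here $k$ is an index, and the numbers $\delta^k>0$ are arbitrary. For $r>0$ put

$$V(r):=\sum_{k=1}^K\min\{1,(\delta^k/r)^2\},\qquad n(r):=\min\{n\in\mathbb N:D_n^{min}\le r\}.$$

**Proposition 4.1** (maximum norm)
*There is an absolute constant $C$ such that, for every regular binary or ternary tree with the maximum norm and every $r>0$,*

$$C^{-1}(1+V(r))\le1+\log n(r)\le C(1+V(r)).$$

**Proof:** We use the inequality $V(r/\alpha)\le\alpha^2V(r)$ for $\alpha\ge1$.

For the upper bound let $t:=r/36$. Prescribe the increments at the stages with $\delta^k>t$. This event has probability at least $3^{-V(t)}$. Split the other stages into at most $V(t)+1$ consecutive blocks, each with $\sum(\delta^k)^2\le2t^2$.

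By Kolmogorov's maximal inequality, the partial sums within a block stay in $[-2t,2t]$ with probability at least $1/2$. By symmetry, with conditional probability at least $1/4$ the block sum also has a nonpositive product with the sum of the preceding blocks. If this happens in all blocks, the walk formed by these stages stays in $[-4t,4t]$. Thus a ball of radius $4t$ has probability at least $\frac14\,12^{-V(t)}$. Theorem 2.1 gives the upper bound.

For the lower bound let $t:=4r$ and fix a large absolute constant $\beta$. There are at least $V(t)/(\beta+1)-1$ disjoint intervals of stages, each contributing at least $\beta$ to $V(t)$. If a path lies in a given ball of radius $t$, its increment over each of them lies in a prescribed interval of length $4t$.

The Kolmogorov-Rogozin inequality [16] bounds the probability that a sum of independent real variables lies in an interval of length $\ell$ by

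$$C\ell\Big(\sum_k\ell_k^2(1-q_k)\Big)^{-1/2}.$$

Here $0<\ell_k\le\ell$, and $q_k$ is the largest probability that the $k$-th variable lies in an interval of length $\ell_k$. We take $\ell_k:=\frac12\min\{\delta^k,t\}$, so that $q_k\le1/2$. For large $\beta$, each of the above conditions has probability at most $1/2$. By independence,

$$Q(t)\le2^{1-V(t)/(\beta+1)}.$$

If $nQ(t)\le1/2$, then $D_n^{min}\ge lb_n\ge t/2>r$. Hence $n(r)>1/(2Q(t))$, and the lower bound follows. □

**Example 4.2** (equal increments)
Let $\delta^k=\delta$ for all $k$. Then $V(r)=K\delta^2/r^2$ for $r\ge\delta$. By Proposition 4.1 and Corollary 2.2, there are absolute constants $n_0,c>0$ such that both $D_n^{min}$ and $lb_n$ are within absolute constant factors of

$$\delta\sqrt{K/\log n}\qquad(n_0\le n\le e^{cK}).$$

In contrast, the nearest-neighbour bound [8, (15)] never exceeds $2\delta$.

Corollary 2.2 also gives an a priori error estimate for fast forward selection. Let $D_m^{fs}$ be its error after $m$ steps. The standard greedy estimate [9, Lemma 2.1] gives

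$$D_m^{fs}\le D_\ell^{min}+(1-1/\ell)^{m-1}D_1^{min}\qquad(\ell\in\mathbb N).$$

Hence, for additive trees of degree $d$ and all $n\ge2$,

$$D_m^{fs}\le10\,lb_n+e^{-(m-1)/n^C}D_1^{min}.$$

Finally, since $C$ does not depend on $K$ or $s$, we may pass to limits. For a probability measure $P$ on a separable Banach space, let $e_n$ be the infimum of $\mathbb E\operatorname{dist}(\omega,Z)$ over all sets $Z$ of at most $n$ points. Put

$$r(n):=\inf\{t>0:P(B(z,t))\ge1/n\text{ for some }z\}.$$

**Corollary 4.3** (quantization)
*Let $P$ be a limit, in the Wasserstein distance of order one, of additive trees of degree $d$ in a separable Banach space. Then, for all $n\ge2$,*

$$e_n\ge\tfrac12r(2n)\qquad\text{and}\qquad e_{n^C}\le9r(n).$$

*If moreover $r(n^2)\ge c\,r(n)$ for some $c>0$ and all $n\ge2$, then $e_n$ and $r(n)$ have the same order as $n\to\infty$.*

**Proof:** For $t<r(2n)$, any $n$ balls of radius $t$ carry probability at most $1/2$. This gives the first inequality.

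For $\varepsilon>r(n)$, some open ball of radius $\varepsilon$ has probability at least $1/n$. For all but finitely many of the approximating trees its probability is at least $1/n^2$. Apply Theorem 2.1 in the finite-dimensional span of the centre and the tree. The quantization error is $1$-Lipschitz in the Wasserstein distance, so the second inequality follows in the limit.

The last assertion follows by iterating the assumption on $r$ a bounded number of times. □

With $d=2$, the corollary covers all $L^1$-convergent series $\sum_ku_kv_k$ with fixed vectors $v_k$ and independent fair signs $u_k$. It also covers coefficients that are uniform on $[-1,1]$, by binary expansion, and standard normal coefficients, by the central limit theorem. In the Gaussian case it recovers the order of convergence found in [4].

## Appendix

We prove Proposition 3.2. All constants here are absolute. For $I\subset\{1,\dots,m\}$ and $x\in\mathbb Z^I$, write $v(x):=\sum_{k\in I}x_kv_k$ and $|x|^2:=\sum_kx_k^2$. With $G_I:=(G_k)_{k\in I}$, define

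$$F_I(y):=\mathbb E\,e^{-\pi|y-v(G_I)|^2},\qquad\Phi(I):=-\log F_I(0),\qquad g_I(y):=\log\frac{F_I(0)}{F_I(y)}.$$

By (14), $F_I$ has a nonnegative Fourier transform. Hence $g_I$ is nonnegative and even, and $g_I(0)=0$.

For a discrete set $U$ let $\rho(U):=\sum_{u\in U}e^{-\pi|u|^2}$. Regev and Stephens-Davidowitz [15] proved that every lattice $\Lambda$ and all vectors $u,w$ satisfy

$$\rho(\Lambda+u)^2\rho(\Lambda+w)^2\le\rho(\Lambda)^2\rho(\Lambda+u+w)\rho(\Lambda+u-w).$$

The lattice need not have full rank, as one sees by splitting off the components orthogonal to it.

Up to a constant factor, $F_I(y)$ equals $\rho(\Lambda_I+(0,y))$, where $\Lambda_I:=\{(x,-v(x)):x\in\mathbb Z^I\}$. Consequently,

$$g_I(y+w)+g_I(y-w)\le2g_I(y)+2g_I(w).\tag{15}$$

In particular, $g_I(y+w)\le2g_I(y)+2g_I(w)$ and $g_I(2^iy)\le4^ig_I(y)$. Moreover, adding $w$ with a fresh fair sign increases the expectation of $g_I$ by at most $g_I(w)$.

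We record four further facts.

*Monotonicity.* By (15) and the inequality between arithmetic and geometric means,

$$F_I(y+w)+F_I(y-w)\ge2F_I(y)F_I(w)/F_I(0).$$

Averaging over $w=G_kv_k$ for $k\notin I$ gives $g_{I\cup\{k\}}\le g_I$.

*Increments.* For $k\notin I$ we have $F_{I\cup\{k\}}(0)=F_I(0)\sum_j\gamma(j)e^{-g_I(jv_k)}$. Since $\gamma(\pm1)>1/26$ and $1-e^{-t}\ge\frac12\min\{1,t\}$ for $t\ge0$,

$$\Phi(I\cup\{k\})-\Phi(I)\ge\tfrac1{26}\min\{1,g_I(v_k)\}.\tag{16}$$

Thus $\Phi$ is increasing, and (10) gives $0\le\Phi\le\lambda$.

*Integer shifts.* Pairing opposite lattice points gives $\rho(\Lambda+u)\ge e^{-\pi|u|^2}\rho(\Lambda)$. Since $\Lambda_I+(0,v(x))=\Lambda_I+(x,0)$,

$$g_I(v(x))\le\pi|x|^2\qquad(x\in\mathbb Z^I).\tag{17}$$

*Conditioning.* For $J\subset I$ the definitions give

$$\mathbb E\exp\big(-g_J(y-v(G_{I\setminus J}))\big)=\exp\big(-g_I(y)-\Phi(I)+\Phi(J)\big).\tag{18}$$

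**Lemma A.1**
*Let $J\subset I$, $\tau\ge1$ and $\Phi(I)-\Phi(J)\le\tau$.*

*(a) For $t\ge0$, the set $\{g_I\le t\}$ is covered by at most $2e^{t+\tau}$ translates of $\{g_J\le4(t+\tau+1)\}$.*

*(b) Let $M\ge8$ be a power of two with $g_I(v_k)\le M^{-2}$ for all $k\in I\setminus J$. Then for every $x\in\mathbb Z^{I\setminus J}$ there are $u,w\in H$ and $x'\in\mathbb Z^{I\setminus J}$ such that*

$$v(x)=u+w+Mv(x'),\qquad g_I(u)\le40\tau,\qquad g_J(w)\le15M|x|^2,\qquad|x'|^2\le3|x|^2/M.$$

**Proof:** (a) If $g_I(y)\le t$, then by (18) the event

$$g_J(y-v(G_{I\setminus J}))\le t+\tau+1$$

has probability at least $\frac12e^{-t-\tau}$. By (15), the events for $y$ and $y'$ are disjoint if $g_J(y-y')>4(t+\tau+1)$. A maximal family with this separation gives the covering.

(b) We first use the pigeonhole argument of Beck's partial colouring method [1]. We claim that every $U\subset I\setminus J$ with $\ell:=\#U\ge40\tau$ supports a nonzero $r\in\{-1,0,1\}^U$ with

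$$g_J(v(r))\le5|r|^2.\tag{19}$$

Let $b,b'$ be independent and uniform on $\{0,1\}^U$, and put $t:=\ell/M^2$. By (15), $\mathbb E\,g_I(v(b-b'))\le t/2$. Hence, for some fixed $b'$, at least half of all $b$ satisfy $g_I(v(b-b'))\le t$.

One of the translates in (a) therefore contains $v(b-b')$ for at least $\frac14 2^\ell e^{-t-\tau}$ vectors $b$. This number exceeds $2^\ell e^{-\ell/8}$, because $t\le\ell/64$ and $1\le\tau\le\ell/40$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ has at most $2^\ell e^{-\ell/8}$ points. So two of these vectors have a difference $r$ with $|r|^2>\ell/4$. By (15),

$$g_J(v(r))\le16(t+\tau+1)\le1.05\,\ell\le5|r|^2.$$

This proves the claim.

Now put $x^{(0)}:=x$. Given $x^{(i)}$, let $O_i$ be the set of indices at which it is odd. By repeated use of the claim, partition $O_i$ into supports of vectors satisfying (19) and a remainder of fewer than $40\tau$ indices. Multiply each of these vectors, and each unit vector of the remainder, by a fresh fair sign. Let $r^{(i)}$ and $z^{(i)}$ be the sums of the signed vectors of the first and second kind. Then

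$$x^{(i+1)}:=\tfrac12\big(x^{(i)}-r^{(i)}-z^{(i)}\big)$$

is an integer vector. Since $\#O_i\le|x^{(i)}|^2$,

$$\mathbb E|x^{(i+1)}|^2=\tfrac14\mathbb E\big(|x^{(i)}|^2+\#O_i\big)\le\tfrac12\mathbb E|x^{(i)}|^2.$$

With $M=2^j$, put

$$u:=\sum_{i<j}2^iv(z^{(i)}),\qquad w:=\sum_{i<j}2^iv(r^{(i)}),\qquad x':=x^{(j)}.$$

Then $v(x)=u+w+Mv(x')$ and $\mathbb E|x'|^2\le|x|^2/M$. Applying (15) to one sign at a time gives

$$\mathbb E\,g_I(u)\le\sum_{i<j}4^i\,\frac{40\tau}{M^2}\le\frac{40\tau}3,\qquad\mathbb E\,g_J(w)\le\sum_{i<j}4^i\cdot5\cdot2^{-i}|x|^2\le5M|x|^2.$$

For $x\ne0$, divide each of the three random quantities by the bound on its expectation. The sum of the quotients is at most $3$ for some outcome, which proves (b). The case $x=0$ is trivial. □

**Proof** (Proposition 3.2): Let $M_1$ be a sufficiently large absolute power of two, and put $M_{a+1}:=M_a^3$. Let $A\ge1$ be the first index with $M_{A+1}\ge m$. Then $A\le\lambda$ and $M_{A+1}\le\max\{M_1^3,e^{3\lambda}\}$.

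*Step 1: a chain of index sets.* Put $I_0:=\{1,\dots,m\}$. For $a=1,\dots,A$, start with $I=I_{a-1}$. As long as some $k\in I$ satisfies $g_{I\setminus\{k\}}(v_k)>M_a^{-2}$, delete one such $k$. Call the final set $I_a$. Put $I_{A+1}:=\emptyset$.

By monotonicity, $g_{I_a}(v_k)\le M_a^{-2}$ for all $k\in I_a$ and $1\le a\le A$. By (16) and the choice of $A$,

$$\#(I_0\setminus I_1)\le26M_1^2\lambda,\qquad\#(I_a\setminus I_{a+1})\le26M_{a+1}^2\lambda\le\lambda M_a^7\quad(1\le a\le A).$$

For $1\le a\le A$ put

$$\tau_a:=\Phi(I_a)-\Phi(I_{a+1})+\lambda/M_a+1.$$

Then $\sum_a\tau_a\le3\lambda$. Let $\Sigma_a$ be the set of subset sums of $(v_k)_{k\in I_a\setminus I_{a+1}}$, and let

$$B_a:=\{y\in H:g_{I_a}(y)\le\lambda M_a^7\}\qquad(1\le a\le A+1).$$

*Step 2: passing to the next set.* We claim that for $1\le a\le A$ the set $B_a+\Sigma_a$ is covered by at most $e^{420\tau_a}$ translates of $B_{a+1}$. Write $I,J,M,\tau$ for $I_a,I_{a+1},M_a,\tau_a$.

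Let $y\in B_a$ and $b\in\{0,1\}^{I\setminus J}$. Since $\mathbb E\,e^{G_k^2}\le2$, we have $\mathbb E\exp(|G_{I\setminus J}|^2)\le2^{\#(I\setminus J)}$. Comparing this expectation with (18), we find $\bar x\in\mathbb Z^{I\setminus J}$ with

$$g_J(y-v(\bar x))+|\bar x|^2\le g_I(y)+\tau+\#(I\setminus J)\le3\lambda M^7.$$

The vector $x_0:=\bar x+b$ satisfies $|x_0|^2\le8\lambda M^7$. Nine applications of Lemma A.1(b) give

$$v(x_l)=u_l+w_l+Mv(x_{l+1})\qquad(l=0,\dots,8),$$

where $|x_l|^2\le8\cdot3^l\lambda M^{7-l}$ for $0\le l\le9$. For large $M_1$ we have $|x_9|^2\le\lambda/M\le\tau$. Put $u_9:=v(x_9)$. By (17), the bound $g_I(u_l)\le40\tau$ holds for $l=9$ as well.

By Lemma A.1(a) we can write $u_l=c_l+u_l'$, where $g_J(u_l')\le168\tau$ and $c_l$ belongs to a fixed set of at most $2e^{41\tau}$ points. Thus

$$y+v(b)-\sum_{l=0}^9M^lc_l=(y-v(\bar x))+\sum_{l=0}^9M^lu_l'+\sum_{l=0}^8M^lw_l.\tag{20}$$

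Since $M$ is a power of two and $\tau\le3\lambda$,

$$g_J(M^lu_l')\le504\lambda M^{18},\qquad g_J(M^lw_l)\le120\cdot3^l\lambda M^{8+l}.$$

So each of the twenty terms on the right of (20) has $g_J$-value $O(\lambda M^{18})$. By (15), the same is true of their sum. For large $M_1$ this value is at most $\lambda M^{21}=\lambda M_{a+1}^7$, so the sum belongs to $B_{a+1}$.

The vector $\sum_lM^lc_l$ has at most $(2e^{41\tau})^{10}\le e^{420\tau}$ possible values. This proves the claim.

*Step 3: conclusion.* Since $0\in B_1$, induction shows that $\Sigma_1+\dots+\Sigma_A$ is covered by at most $e^{1260\lambda}$ translates of $B_{A+1}$. The set $\Sigma_0$ has at most $2^{26M_1^2\lambda}$ elements. Finally, $g_\emptyset(y)=\pi|y|^2$, so $B_{A+1}$ is a Euclidean ball of radius

$$(\lambda M_{A+1}^7/\pi)^{1/2}\le e^{C\lambda}.$$

Every subset sum lies in $\Sigma_0+\dots+\Sigma_A$, and the proposition follows. □

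## References

1. J. Beck, Roth's estimate of the discrepancy of integer sequences is nearly sharp, *Combinatorica* 1 (1981), 319–325.
2. B. Bollobás, *Combinatorics*, Cambridge University Press, 1986.
3. M. Chrobak, C. Kenyon and N.E. Young, The reverse greedy algorithm for the metric k-median problem, *Information Processing Letters* 97 (2006), 68–72.
4. S. Dereich, F. Fehringer, A. Matoussi and M. Scheutzow, On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces, *Journal of Theoretical Probability* 16 (2003), 249–265.
5. S. Dereich and M.A. Lifshits, Probabilities of randomly centered small balls and quantization in Banach spaces, *Annals of Probability* 33 (2005), 1397–1421.
6. J. Dupačová, N. Gröwe-Kuska and W. Römisch, Scenario reduction in stochastic programming: An approach using probability metrics, *Mathematical Programming* 95 (2003), 493–511.
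7. G. Halász, Estimates for the concentration function of combinatorial number theory and probability, *Periodica Mathematica Hungarica* 8 (1977), 197–211.
8. H. Heitsch and W. Römisch, Scenario reduction algorithms in stochastic programming, *Computational Optimization and Applications* 24 (2003), 187–206.
9. D. Hsu and M. Telgarsky, Greedy bi-criteria approximations for k-medians and k-means, arXiv:1607.06203, 2016.
10. V. Jain, A. Sah and M. Sawhney, Anticoncentration versus the number of subset sums, *Advances in Combinatorics* 2021:6.
11. D.J. Kleitman, On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors, *Advances in Mathematics* 5 (1970), 155–157.
12. J. Kuelbs and W.V. Li, Metric entropy and the small ball problem for Gaussian measures, *Journal of Functional Analysis* 116 (1993), 133–157.
13. K. Marton, A simple proof of the blowing-up lemma, *IEEE Transactions on Information Theory* 32 (1986), 445–446.
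14. J. Nederlof, J. Pawlewicz, C.M.F. Swennenhuis and K. Węgrzycki, A faster exponential time algorithm for bin packing with a constant number of bins via additive combinatorics, *Proceedings of SODA 2021*, 1682–1701.
15. O. Regev and N. Stephens-Davidowitz, An inequality for Gaussians on lattices, *SIAM Journal on Discrete Mathematics* 31 (2017), 749–757.
16. B.A. Rogozin, On the increase of dispersion of sums of independent random variables, *Theory of Probability and its Applications* 6 (1961), 97–99.
17. N. Rujeerapaiboon, K. Schindler, D. Kuhn and W. Wiesemann, Scenario reduction revisited: Fundamental limits and guarantees, *Mathematical Programming* 191 (2022), 207–242.
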